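\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calK}{\mathcal K}
\newcommand{\calS}{\mathcal S}
\newcommand{\calY}{\mathcal Y}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbX}{\mathbb X}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Resolution Limits of 20 Questions Search in Reflecting Regions:\\ Capacity Minus Lyapunov Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
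We study non-adaptive noisy 20 questions search for a target that has unknown initial location and velocity and bounces off the walls of a known region. Earlier work treats the cube and the circle. We allow any bounded semialgebraic region in $\bbR^d$ and any fixed maximal speed, so the motion may be chaotic. Let $C$ be the capacity of the measurement-dependent channel and $h$ the sum of the positive Lyapunov exponents of the trajectory. Under any fixed prior density, $n$ queries about the current location recover all $n$ locations to within $e^{-rn}$, with probability tending to one, when $h+2dr<C$. Every procedure fails when $h+2dr>C$, provided that the noise is measurement-independent or almost every trajectory is equidistributed in the region. In particular, an ergodic chaotic region has a critical speed above which no vanishing resolution is attainable. For compact regions of nonpositive curvature we also determine the logarithm of the worst-case resolution to within $O(\log n)$. That result assumes randomized queries, a maximal speed between $1/n$ and a small constant, and measurement-independent noise of positive dispersion.
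\end{abstract}

\noindent\textbf{Keywords:} measurement-dependent noise, resolution, non-adaptive search, billiards, Lyapunov exponents, second-order asymptotics

\section{Introduction}

In the noisy 20 questions problem of R\'enyi and Ulam, a questioner locates a target by asking an unreliable oracle whether it lies in chosen sets. A procedure is non-adaptive if all the sets are fixed in advance. Its accuracy is measured by the resolution, the distance between the estimated and true locations. Kaspi, Shayevitz and Javidi~\cite{ksj} let the noise depend on the size of the queried set, and let the target move on a circle with unknown velocity.

Zhou and Hero~\cite{zh} considered a target that bounces inside the $d$-dimensional unit cube, and required accuracy along its whole trajectory. For a slow target they gave the resolution decay rate $C/(2d)$, where $C$ is a channel capacity, and a second-order refinement. In that model, motion merely doubles the number of unknown parameters. They asked what the limit becomes when their boundary model, which they call the ``torus'' constraint, is relaxed.

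The cube is a very special region. Its trajectories unfold into straight lines, and nearby ones separate linearly in time. A single round pillar in a square room makes them separate exponentially. The target still has only $2d$ unknown parameters, but it keeps producing new uncertainty while the search is under way. A non-adaptive questioner can neither follow it nor ask about its velocity. We determine how well such a questioner can do.

\subsection{Main Contributions}

Theorem~\ref{thm1} shows that the decay rate $C/(2d)$ becomes
\[
\frac{C-h}{2d},
\]
where $h$ is the sum of the positive Lyapunov exponents of the trajectory. This rate is achieved in every semialgebraic region, in every dimension and at every fixed speed. No hyperbolicity or ergodicity is assumed, and the procedure does not depend on the prior density.

We prove a matching strong converse in two settings. For measurement-independent noise it holds in all these regions, even against adaptive questions about the entire trajectory. Thus fixed questions about the current location lose nothing in rate. For measurement-dependent noise it holds whenever almost all trajectories are equidistributed, as in the cube, rational polygons, the Sinai billiard and the stadium. In both settings the converse excludes every vanishing resolution when $h>C$.

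Theorem~\ref{thm2} is a worst-case second-order result for nonpositively curved regions and small speeds. It identifies the cost of the geometry as the logarithm of the volume that the target can reach in the unfolded space. It is tight for measurement-independent noise.

\subsection{Comparison with Most Related Works}

The closest works are \cite[Theorem 3]{ksj} and \cite{zh}, with the extensions to piecewise constant velocity~\cite{zh2} and multiple targets~\cite{sun}. They all use the circle or the cube. The bounds in \cite{ksj,zh} match only as the maximal speed tends to zero. We keep their random unions of small cells as queries. Their analysis bounds how often two trajectories can cross. No useful bound of that kind exists for chaotic motion, where exponentially many trajectories follow the true one for long periods. We count trajectories according to the periods in which they meet the true one.

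The comparison of capacity with dynamical entropy is familiar from data-rate theorems for state estimation. Kawan and Y\"uksel~\cite{ky1,ky2} treat noiseless and noisy channels. Liberzon and Mitra~\cite{lm} and Kawan~\cite{kawan} treat exponentially small errors, the latter through Lyapunov exponents. In their coding schemes the encoder sees the full state, so it can compute a stretch of the orbit and encode it. Here each answer is a function of the current location alone, so those schemes are not available.

Several of our tools are borrowed. Condition (M1) below is modeled on Katok and Strelcyn~\cite{ks}. Exponentially thin tubes around orbits of diffeomorphisms are studied by Ben Ovadia and Rodriguez Hertz~\cite{borh}. Lemma~\ref{tube} adapts Ma\~n\'e's proof of Pesin's formula~\cite{mane}. Counting geodesics by their endpoints, as in Theorem~\ref{thm2}, goes back to Manning~\cite{manning}.

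\section{Problem Formulation}

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, and also for the volume or cardinality of a set. The open ball with center $z$ and radius $\rho$ is $B(z,\rho)$, and $[a:b]=\{a,\dots,b\}$. Logarithms are natural unless marked, $\Phi$ is the standard Gaussian cdf, and $m:=2d$. The \emph{regularity radius} $\rho_F(z)$ of a map $F$ is the largest $\rho\le1$ such that $F$ is defined and $C^2$ on $B(z,\rho)$, with $\|DF\|,\|D^2F\|\le1/\rho$ there. It is zero if there is no such $\rho$.

\subsection{System Model}

A \emph{table} is a bounded open set $\calD\subset\bbR^d$ of volume one that is the interior of its closure and is semialgebraic, that is, described by finitely many polynomial inequalities. The target moves with constant velocity in $\calD$ and reflects specularly at the boundary. Its state $\omega=(x,v)$ lies in $\Omega:=\calD\times B(0,v_+)$, where $v_+>0$ is fixed. Let $\mu$ be the uniform law on $\Omega$. The motion is defined at all times for almost every state and preserves $\mu$~\cite[Chapter 6]{cfs}. Let $T$ advance the state by one time unit. Put $\omega_t:=T^t\omega$, and let $x_t=x_t(\omega)$ be the location at time $t$.

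Theorem~\ref{thm1} applies to any invertible $\mu$-preserving map $T$, defined almost everywhere, with the first two of the following properties. The third is used only in the converse.
\begin{itemize}
\item[(M1)] The function $\rho:=\min\{\rho_T,\rho_{T^{-1}}\}$ satisfies $\int\log(1/\rho)\,d\mu<\infty$.
\item[(M2)] For every $j\ge1$, the map $\pi_j(\omega):=(x_0,x_j)$ has an invertible derivative almost everywhere.
\item[(M3)] For all bounded measurable $\phi,\phi'$ on $\calD$, $\bbE_\mu[\phi(x_0)\phi'(x_j)]\to\int\phi\int\phi'$ as $j\to\infty$.
\end{itemize}
Call a table \emph{equidistributed} if the long-run distribution of the location, in continuous time, is uniform on $\calD$ for almost every initial state.

\begin{proposition}\label{prop}
Every table satisfies (M1) and (M2), for every $v_+$. Every equidistributed table also satisfies (M3).
\end{proposition}

The cube and all polygons whose angles are rational multiples of $\pi$ are equidistributed~\cite{kms}. So is every \emph{ergodic} table, meaning one whose unit-speed flow is ergodic. Examples are the square with a disc removed~\cite{sinai} and the stadium~\cite{bun}.

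\subsection{The Measurement-Dependent Channel}

At time $t\in[1:n]$ the query is a measurable set $\calA_t\subseteq\calD$, and the correct answer is $X_t=\mathbf 1\{x_t\in\calA_t\}$. The responses $Y_t$ take values in a finite set $\calY$ and are conditionally independent with laws $W_{|\calA_t|}(\cdot|X_t)$. We assume that $q\mapsto W_q$ is Lipschitz on $[0,1]$. An example is the binary symmetric channel of \cite{zh}, whose crossover probability is a Lipschitz function of $q$. The noise is \emph{measurement-independent} if $W_q$ does not depend on $q$.

\subsection{Definition of the Fundamental Limit}

\begin{definition}
A non-adaptive procedure consists of queries $\calA_1,\dots,\calA_n$ and an estimator $Y^n\mapsto(\hat x_0,\dots,\hat x_n)$. Its excess-resolution probability at the initial state $\omega$ is
\[
P_e(\omega,\delta):=\Pr\Big\{\max_{t\in[0:n]}|\hat x_t-x_t(\omega)|>\delta\Big\}.
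\]
\end{definition}
For a prior density $f$ on $\Omega$, let $\varepsilon^*_f(n,\delta)$ be the infimum of $\bbE_f[P_e(\omega,\delta)]$ over procedures, and let $\delta_f^*(n,\varepsilon):=\inf\{\delta:\varepsilon_f^*(n,\delta)\le\varepsilon\}$. The worst-case resolution $\delta^*_{\rm w}(n,\varepsilon)$ is the infimum of those $\delta$ for which some randomized procedure has $P_e(\omega,\delta)\le\varepsilon$ for every $\omega$. In a randomized procedure, the queries are drawn independently of the target and are known to the estimator.

\section{Main Results and Discussions}

\subsection{Preliminaries}

For $p\in[0,1]$ let $(X,Y)\sim\mathrm{Bern}(p)\times W_p$, and let $P_Y^p$ be the law of $Y$. Define
\[
\imath_p(x;y):=\log\frac{W_p(y|x)}{P_Y^p(y)},\qquad C:=\max_p\bbE[\imath_p(X;Y)],\qquad V_p:=\mathrm{Var}[\imath_p(X;Y)].
\]
We assume $C>0$. By (M1) and Oseledets' theorem, almost every $\omega$ has $m$ Lyapunov exponents, the exponential growth rates of the singular values of $DT^n(\omega)$. Let $h(\omega)$ be the sum of the positive ones. Since $T$ preserves volume, the negative ones sum to $-h(\omega)$.

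In a polyhedron $h=0$, because $DT^n$ grows linearly. In an ergodic table $h(x,v)=h_1|v|$ for a constant $h_1$, because $h$ is invariant and scales with the speed. We have $h_1>0$ for the Sinai billiard and the stadium.

\subsection{First-Order Asymptotics}

\begin{theorem}\label{thm1}
Assume (M1) and (M2). Let $\delta_n\to0$ with $-\frac1n\log\delta_n\to r\in[0,\infty)$.
\begin{itemize}
\item[(a)] There is one sequence of non-adaptive procedures such that, for every prior density $f$,
\[
\limsup_{n\to\infty}\bbE_f[P_e(\omega,\delta_n)]\le{\Pr}_f\{h(\omega)+2dr\ge C\}.
\]
\item[(b)] If (M3) holds or the noise is measurement-independent, then for every prior density $f$,
\[
\liminf_{n\to\infty}\varepsilon_f^*(n,\delta_n)\ge{\Pr}_f\{h(\omega)+2dr>C\}.
\]
For measurement-independent noise, this remains true when $X_t$ may be any binary function of $(\omega,Y^{t-1})$.
\end{itemize}
\end{theorem}

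The two bounds agree for all but countably many $r$. When $h=0$ they give a sharp phase transition at $r=C/(2d)$. In general, that step is replaced by the distribution function of $(C-h)/(2d)$.

\begin{corollary}
Consider an ergodic table, the uniform prior $f$ and $\varepsilon\in(0,1)$. Put $R:=C-h_1v_+(1-\varepsilon)^{1/d}$. If $R>0$, then $-2d\log\delta_f^*(n,\varepsilon)=nR+o(n)$. If $R<0$, then $\liminf_n\delta_f^*(n,\varepsilon)>0$.
\end{corollary}

This follows from Theorem~\ref{thm1} and Proposition~\ref{prop}, since $v_+(1-\varepsilon)^{1/d}$ is the $(1-\varepsilon)$-quantile of the speed. The last claim uses $r=0$, with $\delta_n$ tending to zero arbitrarily slowly. Thus $C/h_1$ is a critical speed. Slower trajectories are recovered with exponentially small error, and faster ones cannot be recovered with any vanishing error.

\subsection{Second-Order Asymptotics}

Theorem~\ref{thm1} fixes the prior before $n$ grows, whereas \cite{zh} takes the worst prior for each $n$. We obtain a worst-case result for regions that can be unfolded. Let $\bbX$ be a complete, simply connected Riemannian manifold of dimension $d$ and nonpositive sectional curvature. Let $\Gamma$ be a discrete group of isometries with compact quotient $\calD=\bbX/\Gamma$. The target follows the image in $\calD$ of a geodesic of speed at most $v_+$. Errors are measured in the quotient metric, and query sizes by normalized volume. Fix $o\in\bbX$ and put $U(R):=\vol B(o,R)$.

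The cube is the case where $\bbX=\bbR^d$ and $\Gamma$ is generated by the reflections in its faces. Compact hyperbolic manifolds, and billiards in compact hyperbolic polygons with angles of the form $\pi/k$, are chaotic examples.

\begin{theorem}\label{thm2}
Let $\calD=\bbX/\Gamma$, and let $p$ attain $C$ with $V_p>0$. There is $v_0>0$, depending only on $\calD$, the channel and $p$, such that for every $\varepsilon\in(0,1)$, uniformly in $1/n\le v_+\le v_0$,
\[
-2d\log\delta_{\rm w}^*(n,\varepsilon)\ge nC-\log U(nv_+)+\sqrt{nV_p}\,\Phi^{-1}(\varepsilon)+O(\log n).
\]
If the noise is measurement-independent, equality holds.
\end{theorem}

In the cube $\log U(nv_+)=O(\log n)$, so the remainder $O(nv_+)$ in \cite{zh} disappears from the achievability bound. In curvature $-1$ we have $\log U(nv_+)=(d-1)nv_++O(1)$. There a loss of that order is real, and it overtakes the dispersion term once $nv_+\gg\sqrt n$. We do not prove a second-order converse for measurement-dependent noise.

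\section{Proofs}

\subsection{Tools}

Let $F=F_k\circ\dots\circ F_1$, and let $P$ be the product of the regularity radii of the $F_i$ at the successive images of $z$. By the chain rule, $F$ is $C^2$ on $B(z,P)$, where
\begin{equation}\label{comp}
\|DF\|\le1/P,\qquad\|D^2F\|\le k/P^2 .
\end{equation}

We use the Oseledets--Pesin reduction theorem \cite[Theorem S.2.10]{kh}, whose integrability hypothesis follows from (M1). For every $\eta>0$ it gives a measurable map $\Psi:\Omega\to GL_m(\bbR)$ with the following properties almost everywhere. First, $\log\|\Psi(\omega_t)^{\pm1}\|=o(|t|)$. Second,
\[
H(\omega):=\Psi(\omega_1)^{-1}DT(\omega)\Psi(\omega)
\]
is block diagonal, with one block for each distinct exponent $\lambda$, and the singular values of that block lie in $[e^{\lambda-\eta},e^{\lambda+\eta}]$. The matrix $\Psi(\omega)$ maps the coordinate blocks onto the Oseledets subspaces.

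Let $\Omega_0$ be an invariant Borel set of full measure on which $\rho>0$, the exponents exist, and every $D\pi_j$ is invertible. Each $T^t$ is $C^2$ near each point of $\Omega_0$.

\begin{lemma}\label{pin}
For every compact $\calK\subset\Omega_0$ and integer $L$ there are $\theta,a>0$ such that
\[
|\omega'-\omega|\le a\,|\pi_j(\omega')-\pi_j(\omega)|\qquad\text{whenever }\omega\in\calK,\ |\omega'-\omega|\le\theta,\ j\in[1:L].
\]
Hence each set $\{\omega\in\calK:|\pi_j(\omega)-z|\le\beta\}$ is the union of a bounded number of pieces of diameter at most $2a\beta$.
\end{lemma}
\begin{proof}
The map $\pi_j$ is $C^2$ on a neighborhood of $\calK$, and $(D\pi_j)^{-1}$ is bounded on $\calK$. Taylor's formula gives the inequality. For the last claim, cover $\calK$ by finitely many sets of diameter at most $\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}(a)}

We first count the trajectories that meet a given one often. We then show that the decoded trajectory is right at most times, and finally that it is right at all times.

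\paragraph{Uniform sets.}
Call $\calG\subset\Omega_0$ \emph{uniform} if the following hold for all $\omega\in\calG$ and $s,t\in[0:n]$, with $o(n)$ terms that do not depend on $\omega,s,t$.
\begin{itemize}
\item[(U1)] The map $DT^{t-s}(\omega_s)$ multiplies lengths in the Oseledets subspace of exponent $\lambda$ by $e^{\lambda(t-s)+o(n)}$. The Oseledets projections at $\omega_s$ have norm at most $e^{o(n)}$.
\item[(U2)] For a constant $\Lambda\ge1$, the sum of $\log(1/\rho(\omega_\tau))$ over the times $\tau$ from $s$ to $t$ is at most $\Lambda|t-s|+o(n)$.
\item[(U3)] For every $\gamma>0$ there are a compact $\calK\subset\Omega_0$ and $n_0$, independent of $\omega$, such that for $n\ge n_0$ we have $\omega_t\notin\calK$ for at most $\gamma n$ times $t\in[0:n]$.
\end{itemize}
For almost every single $\omega$, (U1) follows from the reduction theorem as $\eta\to0$, and (U2) from Birkhoff's theorem. For (U3), take increasing compact subsets of $\Omega_0$ whose measures tend to one. Their limiting frequencies of visits increase to one almost everywhere. Egorov's theorem, applied to these countably many limits, gives uniform sets of measure arbitrarily close to one.

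We may assume $mr<C$. Fix $\varepsilon>0$. Choose $r'>r$ and $h_0\ge0$ with $h_0+mr'<C$, and a uniform set $\calG\subset\{h\le h_0\}$, such that $\mu(\{h+mr<C\}\setminus\calG)\le\varepsilon$. Put
\[
\delta:=e^{-r'n},\qquad\ell:=r'/(10\Lambda).
\]
Let the codebook $\calC$ be a maximal subset of $\calG$ that is $\delta/n^2$-separated in the metric $\max_{t\in[0:n]}|\omega_t-\omega_t'|$. Say that $\calS\subset\calG$ is \emph{thin at time $t$} if $\diam T^t\calS\le\delta e^{o(n)}$.

\begin{lemma}\label{thin}
Let $\calS\subset\calG$ be thin at time $s$, and let $s,t\in[0:n]$ with $|t-s|\le\ell n$.
\begin{itemize}
\item[(a)] For $\tau$ between $s$ and $t$, $\diam T^\tau\calS\le e^{o(n)}(\diam T^s\calS+\diam T^t\calS+\delta^{3/2})$. This $o(n)$ term depends only on $\calG$.
\item[(b)] $\calS$ splits into at most $e^{h_0|t-s|+o(n)}$ sets that are thin at all times from $s$ to $t$.
\item[(c)] A set that is thin at all times in $[0:n]$ contains at most $e^{o(n)}$ codewords.
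\end{itemize}
\end{lemma}
\begin{proof}
Fix $\omega\in\calS$. By \eqref{comp} and (U2), $T^{\tau-s}$ is $C^2$ on a ball of radius $\delta^{0.1}e^{-o(n)}$ around $\omega_s$, with second derivative at most $\delta^{-0.2}e^{o(n)}$. So for $\omega'\in\calS$ and large $n$,
\[
\big|\omega_\tau'-\omega_\tau-DT^{\tau-s}(\omega_s)(\omega_s'-\omega_s)\big|\le\delta^{3/2}.
\]
By (U1), each Oseledets component of the linear term at time $\tau$ is at most $e^{o(n)}$ times the larger of its lengths at times $s$ and $t$. This proves (a).

The set $T^t\calS$ lies within $\delta^{3/2}$ of a translated sum of balls, one in each Oseledets subspace, of radii $\delta e^{\lambda(t-s)+o(n)}$. It is therefore covered by $e^{h(\omega)|t-s|+o(n)}$ sets of diameter $\delta$, for either sign of $t-s$. With (a), this proves (b).

For (c), choose boundedly many times, including $0$ and $n$, with gaps at most $\ell n$. Let $e^{a_n}$ be the factor in (a). Cut the set into $e^{o(n)}$ pieces whose diameters at these times are at most $\delta e^{-a_n}/n^3$. By (a), each piece contains at most one codeword.
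\end{proof}

Cover $\Omega$ by $O(\delta^{-m})$ cubes of side $\delta$, apply (b) a bounded number of times, and then apply (c). This gives
\begin{equation}\label{size}
|\calC|\le e^{n(h_0+mr')+o(n)} .
\end{equation}

\paragraph{Counting competitors.}
Fix an integer $M$ and $\gamma>0$. Divide $[1:n]$ into $M$ consecutive windows of length $n/M$; rounding affects only the $o(n)$ terms. Given locations $z=(z_1,\dots,z_n)$, say that $\omega'$ \emph{meets} $z$ at time $t$ if $|x_t(\omega')-z_t|\le\delta$. It \emph{misses} a window if it meets $z$ at fewer than $\gamma n/M$ times in that window.

\begin{lemma}\label{count}
For $u<M$, uniformly in $z$, the number of codewords that miss exactly $u$ windows is at most
\[
\exp\{h_0(u+2/\ell+2)\,n/M+o(n)\}.
\]
\end{lemma}
\begin{proof}
Let $L=\lceil4/\gamma\rceil$. By (U3), choose $\calK$ so that orbits from $\calG$ spend at most $\gamma n/(4M)$ times outside it. Consider a window that $\omega'$ does not miss. At most $n/(ML)+1$ of its meeting times are not followed by another meeting within $L$ steps. So the window contains a time $t$ with $\omega_t'\in\calK$ such that $t$ and $t+j$ are meeting times, for some $j\in[1:L]$. By Lemma~\ref{pin}, $\omega'_t$ lies in one of boundedly many pieces of diameter $O(\delta)$, determined by $j$ and $(z_t,z_{t+j})$.

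Classify the codewords by the windows they miss and, for each other window, by such a pair $(t,j)$ and piece. There are polynomially many classes. Each class is thin at its selected times $t$, and there is at least one selected time since $u<M$. By Lemma~\ref{thin}(a), the class is thin throughout every gap of length at most $\ell n$ between consecutive selected times.

There remain the two end intervals and at most $1/\ell$ longer gaps. An end interval consists of missed windows and part of one other window. A gap consists of missed windows and parts of two others. Their total length is thus at most $(u+2/\ell+2)n/M$. Cross them with boundedly many applications of Lemma~\ref{thin}(b), and then apply Lemma~\ref{thin}(c).
\end{proof}

\paragraph{From most times to all times.}
Call $\omega^*\in\Omega_0$ an \emph{alias} of $\omega$ if $x_t(\omega^*)=x_t(\omega)$ for all integers $t$. At high speeds a state can have aliases other than itself, so we cannot hope to recover the state.

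\begin{lemma}\label{all}
There are $\kappa_0>0$ and sets $\calG_n$ with $\mu(\calG_n)\ge1-\varepsilon$ such that the following holds for each $\kappa\in(0,\kappa_0]$ and all large $n$. If $\omega\in\calG_n$, and $\hat\omega\in\calG$ meets the locations of $\omega$ at all but $\kappa n$ times, then $|x_t(\hat\omega)-x_t(\omega)|\le\delta e^{4\Lambda\kappa n}$ for all $t\in[0:n]$.
\end{lemma}
\begin{proof}
Take $\calK$ from (U3) with $\gamma=1/4$, and $\theta,a$ from Lemma~\ref{pin} with $L=1$. For $\omega\in\Omega_0$, the compact sets
\[
\{\omega'\in\calK:\ |x_t(\omega')-x_t(\omega)|\le1/k\text{ for all }|t|\le k\}
\]
decrease, as $k\to\infty$, to the set of aliases of $\omega$ in $\calK$. So from some smallest index $k(\omega)$ on, each of their points is within $\theta$ of an alias. Choose $k$ with $\mu\{k(\omega)>k\}\le\varepsilon/4$. Let $\calG_n$ be the set of $\omega\in\Omega_0$ with $k(\omega_t)>k$ for at most $n/4$ times $t\in[1:n]$. By invariance of $\mu$ and Markov's inequality, $\mu(\calG_n)\ge1-\varepsilon$.

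Choose $\kappa_0$ with $(2k+1)\kappa_0\le1/4$ and $4\Lambda\kappa_0<r'$. For large $n$ there is then a time $s$ such that $\hat\omega_s\in\calK$, $k(\omega_s)\le k$, and all times in $[s-k:s+k]$ are meeting times. So $\omega$ has an alias $\omega^*$ with $|\omega_s^*-\hat\omega_s|\le\theta$. Lemma~\ref{pin} improves this to $|\omega_s^*-\hat\omega_s|\le2a\delta$.

Now take $\calK'$ from (U3) with $\gamma=\kappa$. Call $t$ an anchor if $\hat\omega_t\in\calK'$ and both $t$ and $t+1$ are meeting times. At most $3\kappa n+2$ times in $[0:n]$ are not anchors. Start at a time when $|\omega^*_t-\hat\omega_t|=O(\delta)$, and move in either direction until the next anchor or the end of $[0:n]$. By \eqref{comp} and (U2), the distance stays below $\delta e^{3\Lambda\kappa n+o(n)}$, which tends to zero. At the anchor, Lemma~\ref{pin} for $\calK'$ therefore applies, and bounds the distance by a fixed multiple of $\delta$ again. Induction from time $s$ proves the claim, since $\omega^*$ has the same locations as $\omega$.
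\end{proof}

\paragraph{The procedure.}
Let $p$ attain $C$. Write $\imath=\imath_p$ and $b=\max\imath$. Choose $c\ge1$ with $\bbE[e^{s\imath(X;Y)}]\le e^{sC+cs^2}$ for $s\in[0,1]$. Then choose, in this order, positive numbers $\kappa\le\kappa_0$ and $\eta$ and an integer $M$ with
\[
r'-4\Lambda\kappa>r,\qquad \eta<\min\Big\{\frac{C-h_0-mr'}4,\ \frac{\kappa^2C}{16c}\Big\},\qquad\frac{h_0(2/\ell+2)}M\le\eta^2 ,
\]
and put $\gamma=\eta/b$.

Independently for each $t$, take a uniformly shifted grid of cubes of diameter $\delta$. Select each cube independently with probability $p$, and let $\calA_t$ be the part of $\calD$ covered by the selected cubes. The \emph{score} of a codeword $\omega'$ at time $t$ is $\imath(\mathbf 1\{x_t(\omega')\in\calA_t\};Y_t)$. A codeword \emph{passes} if its scores sum to at least $(C-\eta)n/M$ in every window. The estimator outputs the locations of any codeword that passes.

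The size $|\calA_t|$ has mean $p$ and variance at most $\delta^d$. So replacing every $W_{|\calA_t|}$ by $W_p$ changes probabilities by $O(n\delta^{d/2})$, and we make this replacement.

Fix the true state $\omega\in\calG$, and let $z$ be its locations. With probability $1-O(1/n)$, the nearest codeword lies in the same cube as the target at all times. By the law of large numbers, it passes with probability tending to one.

The scores of any fixed codeword are independent over time. When it does not meet $z$ at time $t$, it lies in a different cube. Its answer is then independent of $Y_t$, so the exponential of its score has mean at most one. Apply Markov's inequality to these times in the missed windows, and bound the other scores in those windows by $b$. A codeword that misses $u$ windows passes with probability at most
\[
e^{-(C-2\eta)un/M}\le e^{-(h_0+mr'+2\eta)un/M}.
\]
By \eqref{size}, the codewords with $u=M$ contribute at most $e^{-2\eta n+o(n)}$ in total. By Lemma~\ref{count}, those with $\eta M\le u<M$ contribute at most $e^{-\eta^2n+o(n)}$.

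By Lemma~\ref{count} again, at most $e^{\eta Cn}$ codewords have $u<\eta M$. Suppose that one of them fails to meet $z$ at more than $\kappa n$ times. For $s\in(0,1]$, the moment generating function of a score at $s$ is at most $1$ at these times and at most $e^{sC+cs^2}$ at the others. With $s=\kappa C/(4c)$, the codeword passes with probability at most
\[
\exp\{-n[s(\kappa C-\eta)-cs^2]\}\le e^{-n\kappa^2C^2/(16c)}.
\]
The sum over such codewords tends to zero, by the choice of $\eta$.

Thus, with probability tending to one uniformly in $\omega\in\calG$, the output meets $z$ at all but $\kappa n$ times. If also $\omega\in\calG_n$, Lemma~\ref{all} bounds the error by $\delta e^{4\Lambda\kappa n}\le\delta_n$. So some realization of the queries has
\[
\int_{\{h+mr<C\}}P_e(\omega,\delta_n)\,d\mu\le2\varepsilon+o(1).
\]
Letting $\varepsilon\to0$ slowly with $n$ gives procedures for which this integral tends to zero. Since $0\le P_e\le1$, it still tends to zero when $\mu$ is replaced by any prior with a density. \qed

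\subsection{Proof of Theorem~\ref{thm1}(b)}

The first lemma bounds the measure of the states for which one estimate can be correct. The second shows that no choice of queries gives a positive fraction of the trajectories more than $C$ nats per query.

\begin{lemma}\label{tube}
Let $\delta_n\to0$, $y\in\bbR$ and $\varepsilon>0$. There are sets $\calG_n$ with $\mu(\{h>y\}\setminus\calG_n)\le\varepsilon$ such that, for large $n$ and all $z_0,\dots,z_n$,
\[
\mu\Big\{\omega\in\calG_n:\max_{t\in[0:n]}|x_t(\omega)-z_t|\le\delta_n\Big\}\le\delta_n^m\,e^{-n(y-\varepsilon)} .
\]
\end{lemma}
\begin{proof}
Fix a small $\eta>0$, and take $\Psi$ and $H$ from the reduction theorem. Put
\[
\psi(\omega):=\frac{\eta\rho(\omega)}{1+\|\Psi(\omega)\|\,\|\Psi(\omega_1)^{-1}\|}.
\]
Suppose that $\omega_t',\omega_t''\in B(\omega_t,\psi(\omega_t))$, and write $\zeta_t=\Psi(\omega_t)^{-1}(\omega_t''-\omega_t')$. The mean value inequality gives
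\begin{equation}\label{lin}
|\zeta_{t+1}-H(\omega_t)\zeta_t|\le\eta|\zeta_t| .
\end{equation}
Since $\log\psi(\omega_t)=o(|t|)$, for each integer $k_0$ the function
\[
k(\omega):=\max\Big\{k_0,\ 1+\Big\lceil\sup_{t\in\mathbb Z}\Big(\log_2\frac{\sqrt m}{\psi(\omega_t)}-|t|\Big)\Big\rceil\Big\}
\]
is finite almost everywhere. It satisfies $|k(\omega_1)-k(\omega)|\le1$ and $\sqrt m\,2^{-k(\omega)}<\psi(\omega)$.

Choose a compact $\calK\subset\Omega_0$ on which $\rho\ge\rho_0>0$ and $\|\Psi^{\pm1}\|$ are bounded. Take $\theta,a$ from Lemma~\ref{pin} with $L=1$, and then $k_0$ with $\sqrt m\,2^{-k_0}\le\rho_0\theta$. If $\calK$ and $k_0$ are large enough, the set
\[
\calE:=\{\omega:\ \omega,\omega_1\in\calK,\ k(\omega)=k(\omega_1)=k_0\}
\]
has measure as close to one as we wish.

\emph{Labels.} Give the states in $\calE$ a blank label. Give each other state the label
\[
\big(j,\ \ k(\omega_1)-k(\omega),\ \ \lfloor2^{k(\omega_1)}\omega_1\rfloor\bmod2^j\big),\qquad j=j(\omega):=\lceil\log_2(8\sqrt m/\rho(\omega))\rceil,
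\]
where the last entry is computed coordinatewise. Assign weight $1-\eta^2$ to the blank, and weight $\eta^22^{-(m+1)j}/3$ to each label with first entry $j$. The weights sum to at most one. By (M1), $j(\omega)$ is integrable. So the mean of $-\log(\text{weight})$ is at most $2\eta^2$ once $\mu(\calE)$ is close enough to one. We also require $\mu(\calE)\ge1-\eta$.

Let $\calG_n$ consist of the states $\omega$ such that
\begin{itemize}
\item $h(\omega)>y$, and no exponent lies in $(0,10\eta]$;
\item $\omega_0$ and $\omega_{n-2}$ lie in $\calE$;
\item the weights of the labels of $\omega_0,\dots,\omega_{n-2}$ have product at least $e^{-\eta n}$.
\end{itemize}
By Markov's inequality, the last condition fails with probability at most $2\eta$. So $\mu(\{h>y\}\setminus\calG_n)\le\varepsilon$ for small $\eta$. At most $e^{\eta n}$ label sequences occur in $\calG_n$. Split the set in the lemma according to the label sequence and to a finite partition of $\calK$ into pieces of diameter at most $\theta$. This gives $O(e^{\eta n})$ classes.

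\emph{Orbits in a class stay close.} Let $\omega,\omega'$ be in one class $\calS$, with $n$ so large that $4a\delta_n\le2^{-k_0}$. We claim that for $t\in[0:n-1]$,
\begin{equation}\label{follow}
k(\omega_t')=k(\omega_t)\quad\text{and}\quad\|\omega_t'-\omega_t\|_\infty\le2^{-k(\omega_t)}.
\end{equation}
At time $0$, Lemma~\ref{pin} gives $|\omega'-\omega|\le4a\delta_n$. Assume \eqref{follow} at a time $t\le n-2$. The labels agree, so the values of $k$ agree at time $t+1$. Also $|\omega_{t+1}'-\omega_{t+1}|\le\sqrt m\,2^{-k(\omega_t)}/\rho(\omega_t)$.

If the label is blank, this distance is at most $\theta$, and Lemma~\ref{pin} improves it to $4a\delta_n$. Otherwise, the two integer vectors that are reduced in the label differ by at most $2^j/4+1<2^j$ in each coordinate. Being congruent modulo $2^j$, they are equal. This proves \eqref{follow}. The blank case also gives $|\omega_{n-1}'-\omega_{n-1}|\le4a\delta_n$.

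\emph{Volume of a class.} Fix $\omega\in\calS$, and use the coordinates $\Psi(\omega_t)^{-1}(\omega'_t-\omega_t)$ at time $t$. Call a coordinate unstable if its exponent is positive, and let $u$ be the number of these. If $u=0$, then $y<0$, and the bound $\mu(\calS)=O(\delta_n^m)$ suffices. Otherwise, slice $\calS$ by fixing the other $m-u$ coordinates at time $0$.

For two points of a slice, write $\zeta_t=(\zeta_t^+,\zeta_t^-)$, where $\zeta_t^+$ is the unstable part. By \eqref{follow}, inequality \eqref{lin} applies. We have $\zeta_0^-=0$. If $|\zeta_t^-|\le|\zeta_t^+|$, then
\[
|\zeta_{t+1}^+|\ge(e^{9\eta}-2\eta)|\zeta_t^+|\ge(e^\eta+2\eta)|\zeta_t^+|\ge|\zeta_{t+1}^-|.
\]
So $|\zeta_t^-|\le|\zeta_t^+|$ throughout. Let $\calS_t\subset\bbR^u$ be the set of unstable coordinates of the slice at time $t$. Then $T$ induces a bijection $\calS_t\to\calS_{t+1}$. By \eqref{lin}, this bijection followed by the inverse of the unstable part of $H(\omega_t)$ multiplies distances by factors in $[1-2\eta,1+2\eta]$. Hence
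\[
\vol\calS_{t+1}\ge(1-2\eta)^ue^{h(\omega)-u\eta}\vol\calS_t\ge e^{y-4m\eta}\vol\calS_t .
\]
Now $\vol\calS_{n-1}=O(\delta_n^u)$, and the nonempty slices are indexed by a subset of a ball of radius $O(\delta_n)$ in $\bbR^{m-u}$. Fubini's theorem gives $\mu(\calS)=O(\delta_n^me^{-n(y-4m\eta)})$. Sum over the classes, with $(4m+2)\eta\le\varepsilon$.
\end{proof}

\begin{lemma}\label{lln}
Assume (M2) and (M3). Then $\frac1n\sum_{t=1}^ng_t(x_t)\to0$ in $L^2(\mu)$, uniformly over all measurable $g_1,\dots,g_n:\calD\to[-1,1]$ with zero integrals.
\end{lemma}
\begin{proof}
Let $\Pi_i$ average a function over the intersections of $\calD$ with the dyadic cubes of side $2^{-i}$. By (M2), $(x_0,x_j)$ has a density $k_j$ for each $j\ge1$. Fix $L$, and choose $i$ with $\|k_j-(\Pi_i\otimes\Pi_i)k_j\|_1\le1/(4L)$ for all $j\le L$.

The variables $(g_t-\Pi_ig_t)(x_t)$ are bounded by $2$, and their covariances at lags $1,\dots,L$ are at most $1/L$. So their average over any $L$ consecutive times has second moment at most $5/L$. Their average over $[1:n]$ therefore has norm at most $\sqrt{5/L}+o(1)$.

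The functions $\Pi_ig_t$ lie in a bounded subset of a finite-dimensional space. By (M3), the covariances of the variables $\Pi_ig_t(x_t)$ tend to zero uniformly as the lag grows. So their average tends to zero in $L^2$, uniformly. Finally let $L\to\infty$.
\end{proof}

Now take any sequence of procedures and assume (M3). Fix $y>C-mr$ and small $\eta,\varepsilon>0$ with $3\eta+\varepsilon<y+mr-C$. Put $q_t=|\calA_t|$ and
\[
Q_t:=(1-\eta)P_Y^{q_t}+\frac{\eta}{|\calY|},\qquad Z:=\sum_{t=1}^n\log\frac{W_{q_t}(Y_t|X_t)}{Q_t(Y_t)}.
\]
Given $\omega$, the terms of $Z$ are independent and have bounded second moments. Their means are $g_t(x_t)$, where $g_t(x)$ is the relative entropy of $W_{q_t}(\cdot|\mathbf 1\{x\in\calA_t\})$ with respect to $Q_t$. We have $0\le g_t\le\log(|\calY|/\eta)$ and $\int g_t\le C-\log(1-\eta)\le C+2\eta$. Apply Lemma~\ref{lln} after centering and scaling. With Chebyshev's inequality, it shows that $Z\le n(C+3\eta)$ with probability tending to one under the prior $\mu$.

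On this event, the conditional probability of $Y^n$ is at most $e^{n(C+3\eta)}\prod_tQ_t(Y_t)$. Apply Lemma~\ref{tube} to the estimate made from each response sequence, and sum over the sequences. We get
\[
\int_{\{h>y\}}(1-P_e(\omega,\delta_n))\,d\mu\le\varepsilon+o(1)+e^{n(C+3\eta)}\delta_n^me^{-n(y-\varepsilon)}=\varepsilon+o(1).
\]
Let $\varepsilon\to0$ and $y\downarrow C-mr$. The success probability tends to zero in $\mu$-measure on $\{h+mr>C\}$, and hence in mean on this set under every prior density.

For measurement-independent noise, take every $Q_t$ to be the capacity-achieving output law. Each term of $Z$ is then bounded, and has conditional mean at most $C$ given $(\omega,Y^{t-1})$. Azuma's inequality gives the same bound on $Z$, without (M3) and for any inputs $X_t(\omega,Y^{t-1})$. The rest is unchanged. \qed

\subsection{Proof of Proposition~\ref{prop}}

\emph{(M1).} We use one fact from real algebraic geometry. If a semialgebraic function on a bounded semialgebraic set is positive almost everywhere and at most one, then its logarithm is integrable. Indeed, it is continuous and positive off a closed semialgebraic set $\mathcal Z$ of smaller dimension, which we take to contain the frontier. By \L ojasiewicz's inequality, it is at least a constant times a power of $\dist(\cdot,\mathcal Z)$ \cite[Section 2.6]{bcr}. The $s$-neighborhood of $\mathcal Z$ in the set has measure $O(s)$ \cite[Chapter 5]{yc}.

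Call a collision regular if it is transversal and occurs at a smooth boundary point. For $(x,v)\in\Omega$ whose next two collisions are regular, let $S(x,v,\tau)=(x',v',\tau-\tau')$. Here $(x',v')$ is the state midway between these collisions, and $\tau'$ is the time needed to reach it. The map $S$ is smooth on its open domain and semialgebraic. So $\rho_S$ is semialgebraic, by the Tarski--Seidenberg theorem, and it does not depend on $\tau$. Let $F(x,v,\tau)=(x+\tau v,v)$.

If $\omega$ has $N$ collisions in the time interval $(0,1)$, then $T\omega=F(S^N(\omega,1))$. The regularity radius of $F$ at the point used is at least a constant times $|v|$. On a ball where $S^{\max\{N,1\}}$ is defined, the first $N+1$ collision times are continuous. So the formula for $T$ remains valid there as long as the location it gives does not reach $\partial\calD$. By \eqref{comp}, $\log(1/\rho_T(\omega))$ is at most a constant times
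\[
1+N+\log^+\frac1{|v|}+\log^+\frac1{\dist(x_1,\partial\calD)}+\log\frac1{\rho_S(\omega)}+\sum_{i=1}^N\log\frac1{\rho_S(\xi_i)},
\]
where $\xi_i$ is the state at the midpoint of the flight after the $i$th collision.

By the flux formula, the $\mu$-mean of a sum over the collisions in $(0,1)$ is the integral of the summand over the outgoing states in $\partial\calD\times B(0,v_+)$. The density in this integral is proportional to the normal velocity, so it is bounded. Hence $N$ is integrable, and the fact above shows that all other terms are integrable. Time reversal gives the same for $T^{-1}$.

\emph{(M2).} The derivative $D\pi_j$ is invertible exactly when $J(j)$ is, where $J(t):=\partial x_t/\partial v$. During a free flight, $J(t)=A+tB$ with $B=\partial v_t/\partial v$. The flow is symplectic, so $A^{\mathsf T}B$ is symmetric and the stacked matrix $(A;B)$ has rank $d$. Hence $(A+iB)^*(A+iB)=A^{\mathsf T}A+B^{\mathsf T}B$ is positive definite, and $\det(A+tB)$ is a nonzero polynomial in $t$. Thus $J(t)$ is singular or undefined for only countably many real $t$. Since $x_j(x,sv)=x_{sj}(x,v)$, only countably many speeds are exceptional for almost every location and direction.

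\emph{(M3).} We may assume $\int\phi'=0$. Let $c(s)$ be the correlation of $\phi$ and $\phi'$ at lag $s$ under the unit-speed flow. Equidistribution gives $\frac1R\int_0^Rc(s)\,ds\to0$. This holds first for continuous $\phi'$, and then in general by approximation in $L^2$. Now $\bbE_\mu[\phi(x_0)\phi'(x_j)]=\int c(js)\nu(s)\,ds$, where $\nu$ is the density of the speed. Approximating $\nu$ in $L^1$ by step functions shows that this tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm2}}

Here $c$ denotes constants that depend only on $\calD$. Since $\calD$ is compact, the curvature is bounded below. Balls of radius $\beta\le1$ have volume of order $\beta^d$, and $\vol B(x,R+1)\le c\vol B(x',R)$ for all $x,x'$ and $R\ge1$. Also, there is $N$ such that, for all $x,x'$, at most $N$ elements $g\in\Gamma$ have $\dist(x,gx')\le1$. Choose $R_0\ge2$ with $\Gamma B(o,R_0-1)=\bbX$.

The distance between two geodesics of $\bbX$ is a convex function of time. Suppose that two geodesics of speed at most $2v_+$ are within $\beta$ of each other at distinct integer times $s$ and $s'$. Then at every time $t$ their distance is at most
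\begin{equation}\label{jacobi}
c\beta\,(1+|t-s|)\,e^{cv_+|t-s|}.
\end{equation}
To see this, note that by convexity we may take $s'=s\pm1$. Interpolate the two pairs of points along geodesics, which keeps the speed at most $2v_+$. The resulting Jacobi fields satisfy $|J|\le\beta$ between $s$ and $s'$, and $|J''|\le cv_+^2|J|$ everywhere. So $|J'(s)|\le c\beta$, and integrating gives \eqref{jacobi}.

Call a geodesic \emph{admissible} if it starts in $B(o,R_0)$ and has speed at most $2v_+$. Let $\delta\le e^{-nC/(5d)}$. For small $v_0$ and large $n$, the bound \eqref{jacobi} with $\beta=2\delta$ is at most $1/2$ on $[0,n]$. Two geodesics \emph{meet} at a time in $[1:n]$ if their images in $\calD$ are within $\delta$ at that time.

\begin{lemma}\label{geo}
Let $v_0$ be small and $\sigma$ an admissible geodesic.
\begin{itemize}
\item[(a)] The endpoint pairs $(\sigma'(0),\sigma'(n))$ of the admissible geodesics $\sigma'$ that meet $\sigma$ at least twice lie in $cn^2e^{cv_+n}$ products of two balls of radius $cn\delta e^{cv_+n}$.
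\item[(b)] Let $(k+1)(N+1)\le n$ and $\beta_k:=cn\delta e^{cv_+k}$. The admissible geodesics that meet $\sigma$ at all but $k$ times stay within $\beta_k$ of $\sigma$ in $\calD$ on $[0,n]$. Their endpoint pairs lie in $c$ products of two balls of radius $\beta_k$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) There are $s<s'$ and $g,g'\in\Gamma$ such that $\sigma'(s)$ is within $\delta$ of $g\sigma(s)$ and $\sigma'(s')$ is within $\delta$ of $g'\sigma(s')$. Both $g$ and $g'$ move $o$ by at most $c(1+nv_+)$. So there are at most $cn^2e^{cv_+n}$ choices of $(s,s',g,g')$. Apply \eqref{jacobi} to two geodesics with the same choice.

(b) Any $(k+1)(N+1)$ consecutive query times contain $N+1$ consecutive meeting times, starting at some $t_0$. For each of them choose $g_t$ with $\dist(\sigma(t),g_t\sigma'(t))\le\delta$. Then $\dist(\sigma(t_0),g_t\sigma'(t_0))\le\delta+4Nv_+\le1$, so two of the $g_t$ equal the same $g$. Thus \eqref{jacobi} applies to $\sigma$ and $g\sigma'$. Choosing the block of times next to any given time proves the first claim.

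Let $g$ and $g'$ be the elements obtained in this way for the times $0$ and $n$. There are at most $c$ choices of $g$, since both geodesics start in $B(o,R_0)$. By \eqref{jacobi}, both $g\sigma'(n)$ and $g'\sigma'(n)$ are within $1/2$ of $\sigma(n)$. So $g'g^{-1}$ moves $\sigma(n)$ by at most $1$, which leaves at most $N$ choices of $g'$. The endpoints of $\sigma'$ are within $\beta_k$ of $g^{-1}\sigma(0)$ and $g'^{-1}\sigma(n)$.
\end{proof}

\paragraph{Achievability.}
Take a maximal $\delta/n^2$-separated subset of $\bbX$. The codewords are the geodesics on $[0,n]$ that have both endpoints in this set, start in $B(o,R_0)$ and have length at most $nv_++1$. They are admissible, and there are at most $M:=c(n^2/\delta)^{2d}U(nv_+)$ of them. By convexity, the true trajectory has an admissible lift $\sigma$ that stays within $\delta/n^2$ of some codeword.

Order a maximal $\delta/4$-separated subset of $\calD$. Independently for each $t$, draw a radius uniformly from $[\delta/4,\delta/2]$, and assign each point of $\calD$ to the first center within that radius. The cells have diameter at most $\delta$. Two points at distance at most $\delta/n^2$ are separated with probability $O(n^{-2})$, because only boundedly many centers are near them. Put each cell in $\calA_t$ independently with probability $p$, and output the codeword of largest total score. As before, we may replace the channel by $W_p$.

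Choose $\delta$ so that $\tau:=\log(nM)$ equals $nC+\sqrt{nV_p}\,\Phi^{-1}(\varepsilon-c_1/\sqrt n)$, for a large constant $c_1$. Since $\log U(nv_+)\le c(1+nv_+)$, we have $\delta\le e^{-nC/(5d)}$ for small $v_0$ and large $n$. By the Berry--Esseen theorem, the total score of $\sigma$ is at most $\tau$ with probability at most $\varepsilon-1/\sqrt n$. Some codeword has the same answers as $\sigma$ with probability $1-O(1/n)$.

A codeword that meets $\sigma$ at most once scores above $\tau$ with probability at most $e^{b-\tau}$, where $b=\max\imath_p$. Such codewords contribute $O(1/n)$ in total.

Consider the codewords that meet $\sigma$ at least twice and fail to meet it exactly $k$ times. There are at most $n^ce^{cv_+k}$ of them. This follows from Lemma~\ref{geo}(b) if $(k+1)(N+1)\le n$, and from Lemma~\ref{geo}(a) otherwise. By the Chernoff bound with parameter $1/2$, each scores at least as much as $\sigma$ with probability at most $e^{-\alpha k}$, where
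\[
e^{-\alpha}:=\sum_{y}\Big((1-p)\sqrt{W_p(y|0)}+p\sqrt{W_p(y|1)}\Big)^2<1 .
\]
Take $v_0$ with $cv_0\le\alpha/2$. For a large constant $c_2$, the codewords with $k>c_2\log n$ then contribute $O(1/n)$. Those with $k\le c_2\log n$ stay within $\delta n^{O(1)}$ of the target, by Lemma~\ref{geo}(b). So $\delta_{\rm w}^*(n,\varepsilon)\le\delta n^{O(1)}$, which is the claimed bound.

\paragraph{Converse.}
Let the noise be measurement-independent. The endpoint pairs $(x,x')$ with $x\in B(o,1)$ and $\dist(x,x')\le nv_+$ have total volume at least $U(nv_+)/c$. Apply Lemma~\ref{geo}(b) with $k=0$ and with $2\delta$ in place of $\delta$. The pairs whose trajectories stay within $2\delta$ of a given one at all query times have volume at most $c(n\delta)^{2d}$. A greedy choice therefore gives
\[
M'\ge\frac{U(nv_+)}{c\,(n\delta)^{2d}}
\]
trajectories, any two of which are more than $2\delta$ apart at some query time.

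A procedure of resolution $\delta$ identifies each of them with probability at least $1-\varepsilon$. So some realization of its queries gives a channel code with $M'$ messages and average error at most $\varepsilon$. A binary-input channel with $C>0$ has a unique capacity-achieving input. Since $V_p>0$, Strassen's theorem \cite[Theorem 49]{ppv} gives
\[
\log M'\le nC+\sqrt{nV_p}\,\Phi^{-1}(\varepsilon)+O(\log n).
\]
This fails if $-2d\log\delta=nC-\log U(nv_+)+\sqrt{nV_p}\,\Phi^{-1}(\varepsilon)+c_3\log n$ for a large constant $c_3$. For that value $2\delta\le e^{-nC/(5d)}$, as Lemma~\ref{geo} requires. So neither this resolution nor any smaller one is achievable. \qed

\section{Conclusion}

Under the assumptions of Theorem~\ref{thm1}, the shape of the region affects the decay rate of the resolution only through the Lyapunov exponents. Of the $C$ nats delivered by each query, $h$ are spent on keeping up with the target, and the rest are shared among its $2d$ coordinates. Several questions remain open. We have no matching converse for measurement-dependent noise in tables that are not equidistributed, and no second-order converse for such noise. The worst-case limit in general tables is also not determined here. Finally, our estimators use exhaustive search, and it would be useful to attain the same rates at low complexity.

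\end{document}
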